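# On Which Convex Sets Does the Natural Residual Bound the Error of a Strongly Monotone Variational Inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study natural residual error bounds for continuous strongly monotone mappings defined on a closed convex subset $K$ of a Hilbert space, with no Lipschitz assumption. For a given modulus of monotonicity, the worst error at each residual level is computed exactly. It has a linear bound if and only if $K$ is affine or one-dimensional, and it tends to zero with the residual if and only if $K$ is uniformly convex in its closed affine hull. For mappings that are bounded on bounded sets, we find the exact level below which all sublevel sets of the residual must be bounded. This level can be finite in the plane. We also characterize the sets on which a vanishing residual forces convergence for every continuous strongly monotone mapping. A closed convex cone $K$ has this property if and only if $K-K$ is closed.

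**Keywords** Variational inequality, strong monotonicity, natural residual, error bound, uniformly convex set, bounded level sets, convex cone

**Mathematics Subject Classification (2020)** 47H05, 47J20, 52A07, 90C33.

## 1 Introduction

The accuracy of an approximate solution $u\in K$ of a variational inequality $\mathrm{VI}(K,F)$ is commonly tested through the natural residual $r_F(u)=\|u-P_K(u-F(u))\|$. Pang [10] proved that the error is at most a constant multiple of $r_F(u)$ when $F$ is strongly monotone and Lipschitz continuous. Khanh and Minh [7] improved the constant. They also showed that for an interval $K\subset\mathbb R$ the bound
$$|u-u^*|\le \max\{1,1/\gamma\}\,r_F(u) \tag{1}$$
holds for every continuous $F:K\to\mathbb R$ that is strongly monotone with modulus $\gamma$. On the quadrant $\mathbb R^2_+$, in contrast, a linear bound may fail [4, Example 6.3.4], [7, Remark 3.1(d)].

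These two facts suggest a question about the set rather than the mapping. *Which convex sets allow the Lipschitz assumption to be dropped, and what kind of error bound survives on a given set?*

Earlier work avoids the Lipschitz assumption in other ways. One can replace the residual by a gap function, as in [15]; see also [2]. For polynomial complementarity problems, Hölder bounds in terms of the residual are given in [12]. Closest to our question is the work on level sets of D-gap functions, which are comparable to $r_F^2$. For smooth mappings that are strongly monotone on all of $\mathbb R^n$, these level sets were shown to be bounded when $K$ is a box [6], when $K$ is compact or $F$ is Lipschitz continuous [11], and then for arbitrary $K$ [14]. When strong monotonicity is assumed only on $K$, as in [7], we shall see that the geometry of $K$ decides the matter. We know of no earlier necessary and sufficient conditions on $K$.

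We answer the question in a real Hilbert space. Theorem 3.1 gives the exact analogue of (1) for every closed convex set. Theorem 3.2 expresses it, within a factor of two, through the modulus of convexity of the set, and shows that the worst error is either at most linear or at least of square-root order. For finite-dimensional sets, Theorem 3.3 shows that this gap in exponents persists when the constant may depend on $F$. Theorem 3.4 determines the residual level up to which the error stays bounded for each mapping that is bounded on bounded sets. Theorem 3.5 determines when $r_F(u_k)\to0$ forces convergence for every continuous strongly monotone $F$.

## 2 Preliminaries

Let $H$ be a real Hilbert space with closed unit ball $B$, and let $K\subset H$ be a closed convex set containing at least two points. We write $A$ for the closed affine hull of $K$, and put $V=A-A$ and $\dim K=\dim V$. The normal cone at $p\in K$ is
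$$N_K(p)=\{\nu\in H:\langle \nu,w-p\rangle\le0\ \ \forall w\in K\}.$$
The projection $p=P_K(y)$ is characterized by $p\in K$ and $y-p\in N_K(p)$. Both $P_K$ and $I-P_K$ are nonexpansive.

Fix $\gamma>0$. Let $\mathcal M_\gamma(K)$ be the class of continuous mappings $F:K\to H$ such that
$$\langle F(u)-F(v),u-v\rangle\ge\gamma\|u-v\|^2,\quad\forall u,v\in K.$$
For such $F$ there is exactly one $u^*\in K$ with $\langle F(u^*),w-u^*\rangle\ge0$ for all $w\in K$ [8, Chapter III]. It is the only zero of
$$R_F(u)=u-P_K(u-F(u)),\qquad u\in K.$$
We put $r_F=\|R_F\|$. For $z\in H$ we set
$$K_z=K\cap(K+z)=\{w\in K: w-z\in K\}.$$
This closed convex set is nonempty exactly when $z\in K-K$. It records where the chord $z$ can be placed in $K$.

**Lemma 2.1** *Let $F\in\mathcal M_\gamma(K)$, $u\in K$ and $z=R_F(u)$.*

a) *We have $u\in K_z$, $z-F(u)\in N_K(u-z)$, and*
$$\gamma\|u-w\|^2\le\langle z-F(w),u-w\rangle,\quad\forall w\in K_z. \tag{2}$$

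b) *We have*
$$\gamma\|u-u^*\|^2\le\big(\|F(u)-F(u^*)\|+\|u-u^*\|\big)\,r_F(u). \tag{3}$$

c) *If $-F(u)\in N_K(p)$ for some $p\in K$, then $r_F(u)\le\|u-p\|$.*

**Proof.** a) The first two claims restate $u-z=P_K(u-F(u))$. Testing the normal vector at $w-z\in K$ gives $\langle F(u)-z,u-w\rangle\le0$. Strong monotonicity then yields (2).

b) This is the basic estimate of [10, 7]. Adding $\langle F(u)-z,u-z-u^*\rangle\le0$ and $-\langle F(u^*),u-z-u^*\rangle\le0$, we get
$$\langle F(u)-F(u^*),u-u^*\rangle\le\langle F(u)-F(u^*)+u-u^*,z\rangle-\|z\|^2,$$
which implies (3).

c) With $\nu=-F(u)$ we have $R_F(u)=(I-P_K)(u+\nu)-(I-P_K)(p+\nu)$, and $I-P_K$ is nonexpansive. □

We need three geometric quantities, with the conventions $\sup\emptyset=0$ and $\operatorname{dist}(x,\emptyset)=+\infty$. For $t>0$, call $(u,x,p,\nu)$ *$t$-admissible* if
$$u,x,p\in K,\qquad \|u-p\|\le t,\qquad \nu\in N_K(p),\qquad\langle\nu,x-u\rangle>0.$$
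Thus $u$ is within distance $t$ of a support point $p$, and $x$ is closer than $u$ to the supporting hyperplane. Define
$$\begin{aligned}
\sigma_K(t)&=\sup\{\|u-x\|:(u,x,p,\nu)\text{ is $t$-admissible}\},\\
\varepsilon_K(t)&=\sup\{\|x-y\|:x,y\in K,\ \operatorname{dist}(\tfrac{x+y}2,A\setminus K)<t\},\\
\rho(K)&=\sup\Big\{t\ge0:\sup_{z\in (K-K)\cap tB}\operatorname{dist}(0,K_z)<+\infty\Big\}.
\end{aligned}$$

**Remark 2.1**

a) The function $\varepsilon_K$ is an inverse of Polyak's modulus of convexity [13, 3], taken relative to $A$. We say that $K$ is *uniformly convex in $A$* if $\varepsilon_K(t)\to0$ as $t\downarrow0$. Affine sets, intervals and balls have this property.

b) For $t<\rho(K)$, all chords of length at most $t$ can be translated into one bounded part of $K$. All three quantities are invariant under translations of $K$.

## 3 Main results

We begin with bounds that depend on $F$ only through $\gamma$. The best such bound is
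$$E_{K,\gamma}(t)=\sup\{\|u-u^*\|:F\in\mathcal M_\gamma(K),\ u\in K,\ r_F(u)\le t\}.$$

**Theorem 3.1** *For every $t>0$,*
$$E_{K,\gamma}(t)=\max\Big\{\sigma_K(t),\ \min\Big\{\frac t\gamma,\operatorname{diam}K\Big\}\Big\}. \tag{4}$$
*The supremum is unchanged if $F$ is restricted to affine mappings with self-adjoint linear part.*

**Proof.** Let $z=R_F(u)$ with $\|z\|\le t$. If $\|u-u^*\|\le t/\gamma$, the error is at most the minimum in (4). Otherwise put $p=u-z$ and $\nu=z-F(u)\in N_K(p)$. Then
$$\begin{aligned}
\langle\nu,u^*-u\rangle&=\langle F(u)-F(u^*),u-u^*\rangle+\langle F(u^*),u-u^*\rangle-\langle z,u-u^*\rangle\\
&\ge\gamma\|u-u^*\|^2-t\|u-u^*\|>0.
\end{aligned}$$
Hence $(u,u^*,p,\nu)$ is $t$-admissible, and $\|u-u^*\|\le\sigma_K(t)$.

For the reverse inequality, first take $x\in K$ and $F(w)=\gamma(w-x)$. Then $u^*=x$ and $r_F(u)\le\gamma\|u-x\|$. Varying $u$ and $x$ gives $E_{K,\gamma}(t)\ge\min\{t/\gamma,\operatorname{diam}K\}$.

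Next, let $(u,x,p,\nu)$ be $t$-admissible. For large $\lambda>0$, the vector $g=-\lambda\nu-\gamma(u-x)$ satisfies $\langle g,u-x\rangle>0$. The mapping
$$F(w)=\gamma(w-x)+\frac{\langle g,w-x\rangle}{\langle g,u-x\rangle}\,g$$
belongs to $\mathcal M_\gamma(K)$, with $F(x)=0$ and $F(u)=-\lambda\nu$. Thus $u^*=x$, and $r_F(u)\le t$ by Lemma 2.1(c). Therefore $E_{K,\gamma}(t)\ge\sigma_K(t)$. □

**Remark 3.1**

a) If $K$ is affine, there is no admissible quadruple, so $\sigma_K=0$. If $\dim K=1$, the inequalities $\langle\nu,u\rangle<\langle\nu,x\rangle\le\langle\nu,p\rangle$ place $x$ between $u$ and $p$, so $\sigma_K(t)\le t$. Hence (4) contains (1).

b) Let $K=\beta B$ with $\beta>0$. In an admissible quadruple we have $\|p\|=\beta$, and we may take $\nu=p/\beta$. Then
$$\|x-p\|^2\le2\beta\langle\nu,p-x\rangle<2\beta\langle\nu,p-u\rangle\le2\beta t.$$
Consequently, every $F\in\mathcal M_\gamma(\beta B)$ satisfies
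$$\|u-u^*\|\le\max\Big\{\frac{r_F(u)}\gamma,\ r_F(u)+\sqrt{2\beta\, r_F(u)}\Big\},\quad\forall u\in\beta B. \tag{5}$$
This bound involves neither the dimension, nor the size of $F$, nor its modulus of continuity.

The next theorem shows that, apart from the sets in Remark 3.1(a), no set gives a better order than (5).

**Theorem 3.2**

a) *For every $t>0$,*
$$\tfrac12\,\varepsilon_K(t)\le\sigma_K(t)\le\varepsilon_K(t).$$
*In particular, $E_{K,\gamma}(t)\to0$ as $t\downarrow0$ if and only if $K$ is uniformly convex in $A$.*

b) *If $K$ is affine or $\dim K=1$, then $E_{K,\gamma}(t)\le\max\{1,1/\gamma\}\,t$ for all $t>0$. In every other case, there is $\delta>0$ such that $E_{K,\gamma}(t)\ge\sqrt{\delta t}$ for $0<t\le\delta$.*

**Proof.** a) Let $(u,x,p,\nu)$ be $t$-admissible. Projecting $\nu$ onto $V$ and normalizing preserves admissibility, so assume $\nu\in V$ and $\|\nu\|=1$. For $c=(u+x)/2$ we have
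$$0\le\langle\nu,p-c\rangle<\langle\nu,p-u\rangle\le t.$$
If $\langle\nu,p-c\rangle<s<t$, then $c+s\nu\in A\setminus K$. Thus $\|u-x\|\le\varepsilon_K(t)$.

Conversely, let $x,y\in K$ have midpoint $c$, and let $b\in A\setminus K$ satisfy $\|b-c\|<t$. Put $p=P_K(b)$, $\nu=b-p$ and $\ell=\langle\nu,\cdot\rangle$. Then $\|p-c\|<t$. Since $\ell(b)>\ell(p)$, the function $\ell$ is not constant on $A$, and hence not on $K$. We may assume $\ell(x)\ge\ell(c)$.

*Case 1. There is $w\in K$ with $\ell(w)<\ell(c)$.* Put $u_s=c+s(w-c)$. For small $s>0$, the quadruple $(u_s,x,p,\nu)$ is $t$-admissible.

*Case 2. The point $c$ minimizes $\ell$ on $K$.* Then $-\nu\in N_K(c)$ and $\ell(x)=\ell(y)=\ell(c)<\ell(p)$. Put $u_s=c+s(p-c)$. For $0<s<1$, the quadruple $(u_s,x,c,-\nu)$ is $t$-admissible.

In both cases, letting $s\downarrow0$ gives $\sigma_K(t)\ge\|x-c\|=\|x-y\|/2$. The last assertion of a) follows from (4).

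b) The first claim follows from (4) and Remark 3.1(a). Suppose that $K$ is not affine and $\dim K\ge2$. Some line through two points of $K$ is not contained in $K$. Together with a point of $K$ outside it, this line spans a plane $\Pi$ such that $K\cap\Pi\ne\Pi$ and $K\cap\Pi$ has interior points in $\Pi$.

Choose such an interior point $c$ and a boundary point of $K\cap\Pi$ in $\Pi$ nearest to $c$. Translate the latter to $0$ and put $\delta=\|c\|$. Then $\Pi\cap(c+\delta B)\subset K$. Take a unit vector $\tau\in\Pi$ orthogonal to $c$, and set
$$b_s=s\tau+\frac{s^2}{\delta^2}\,c,\qquad |s|\le\delta. \tag{6}$$
Since $\|b_s-c\|^2=\delta^2-s^2+s^4/\delta^2\le\delta^2$, these points lie in $K$. The chord $[b_{-s},b_s]$ has length $2|s|$. Its midpoint is at distance $s^2/\delta$ from $0$, which lies in the closure of $A\setminus K$. Hence $\varepsilon_K(t)\ge2\sqrt{\delta t}$ for $0<t\le\delta$, and a) completes the proof. □

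In finite dimensions, allowing the constant to depend on $F$ does not improve the exponent $1/2$.

**Theorem 3.3** *Suppose that $2\le\dim K<\infty$ and $K$ is not affine. Then there are $F\in\mathcal M_\gamma(K)$ and $u_k\in K\setminus\{u^*\}$ with $u_k\to u^*$ such that*
$$\lim_{k\to\infty}\frac{\|u_k-u^*\|}{r_F(u_k)^\alpha}=+\infty,\quad\forall\alpha>\tfrac12.$$

**Proof.** Carry out the construction leading to (6) with $\Pi=A$, so that $A=V$ after the translation. A hyperplane of $V$ supporting $K$ at $0$ also supports the ball $V\cap(c+\delta B)$. Therefore $\langle c,w\rangle\ge0$ on $K$, and $s\tau$ is not a relative interior point of $K$.

For small $s>0$, the segment $[s\tau,b_s]$ thus contains a relative boundary point $p_s=s\tau+O(s^2)$. Choose a unit vector $\nu_s\in N_K(p_s)\cap V$. As $c+\delta\nu_s\in K$, we have $\langle\nu_s,p_s-c\rangle\ge\delta$. Together with $\|p_s-c\|^2\le\delta^2+s^2$, this gives $\|\delta\nu_s-p_s+c\|\le s$. Hence
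$$0\le\delta\langle\nu_s,p_s\rangle\le s\|p_s\|+\|p_s\|^2-\langle c,p_s\rangle=O(s^2).$$
Put
$$L_s=\ln(1/s),\qquad v_s=p_s+s^2L_s^2(c-p_s)\in K,\qquad g_s=-\frac{\nu_s}{L_s}-\gamma v_s.$$
As $s\downarrow0$, we have $\|v_s\|/s\to1$ and $g_s\to0$, and eventually
$$\langle g_s,v_s\rangle\ge\delta s^2L_s-O(s^2)>0.$$
Let $\psi(\xi)=\min\{1,\max\{0,2\xi-1\}\}$ and
$$G_s(w)=\psi\Big(\frac{\langle g_s,w\rangle}{\langle g_s,v_s\rangle}\Big)g_s.$$
The mapping $G_s$ is continuous and monotone, vanishes near $0$, and satisfies $\|G_s(w)\|\le\|g_s\|$ and $G_s(v_s)=g_s$.

Choose $s_k\downarrow0$ so rapidly that $G_{s_j}(v_{s_k})=0$ for $j<k$ and $\|g_{s_k}\|\le2^{-k}s_{k-1}^2$ for $k\ge2$. Then $F=\gamma I+\sum_kG_{s_k}$ belongs to $\mathcal M_\gamma(K)$. Since $F(0)=0$, we have $u^*=0$. At $u_k=v_{s_k}$,
$$\|F(u_k)+\nu_{s_k}/L_{s_k}\|\le s_k^2.$$
The residual is a nonexpansive function of the value $F(u_k)$. The computation in Lemma 2.1(c) therefore gives
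$$r_F(u_k)\le\|u_k-p_{s_k}\|+s_k^2=O(s_k^2L_{s_k}^2).$$
Since $\|u_k\|/s_k\to1$, the claim follows. □

We now ask when the residual of an individual mapping controls the error in any form. The necessary conditions rest on the following construction, which turns a noncompact family of chord positions into a single mapping.

**Lemma 3.1** *Let $x\in H$ and $z_k\in K-K$, and suppose that $y_k=P_{K_{z_k}}(x)$ has no convergent subsequence. After passing to a subsequence, there are a locally Lipschitz $F\in\mathcal M_\gamma(K)$ and points $v_k\in K$ such that*
$$r_F(v_k)\le\|z_k\|\ \ \text{for all }k,\qquad\inf_{k\ne l}\|v_k-v_l\|>0.$$
*If $\|y_k\|\to\infty$, then in addition $\|v_k\|\to\infty$ and $F$ is Lipschitz continuous on bounded sets.*

**Proof.** The sequence $(y_k)$ is not totally bounded. We may thus assume that $\|y_k-y_l\|\ge6\delta$ for some $\delta>0$ and all $k\ne l$.

*Step 1. Choice of the points.* Fix $k$, and let $w_j$ minimize
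$$\|w-x\|^2+j\operatorname{dist}(w-z_k,K)^2$$
over $w\in K$. The minimum is at most $\|y_k-x\|^2$, so $(w_j)$ is bounded. By weak lower semicontinuity, each weak cluster point lies in $K_{z_k}$ and is within distance $\|y_k-x\|$ of $x$. It therefore equals $y_k$. Since also $\|w_j-x\|\le\|y_k-x\|$, we obtain $w_j\to y_k$ in norm.

Take $j$ with $\|w_j-y_k\|\le\delta$, and put
$$v_k=w_j,\qquad p_k=P_K(v_k-z_k),\qquad\nu_k=j(v_k-z_k-p_k)\in N_K(p_k).$$
Nonexpansiveness of $P_K$ and the optimality condition for $w_j$ give
$$\|v_k-p_k\|\le\|z_k\|,\qquad\langle v_k-x+\nu_k,w-v_k\rangle\ge0\quad\forall w\in K. \tag{7}$$
Moreover, $\|v_k-v_l\|\ge4\delta$ for $k\ne l$.

*Step 2. Construction of the mapping.* Let $\theta:\mathbb R\to\mathbb R$ be a convex $C^\infty$ function with $\theta=0$ on $]-\infty,0]$ and $\theta'=1$ on $[\delta^2/4,+\infty[$. Define on $H$
$$\begin{aligned}
h_k(w)&=\tfrac14\big(\delta^2-\|w-v_k\|^2\big)-\langle v_k-x+\nu_k,w-v_k\rangle,\\
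f_k(w)&=\tfrac12\|w-x\|^2+\theta(h_k(w)).
\end{aligned}$$
Then $\nabla f_k(v_k)=-\nu_k$. Since $0\le\theta'\le1$ and $\theta''\ge0$,
$$\nabla^2f_k=\big(1-\tfrac12\theta'(h_k)\big)I+\theta''(h_k)\,\nabla h_k\otimes\nabla h_k\succeq\tfrac12I.$$
Set
$$F(w)=2\gamma\Big(w-x+\sum_k\theta'(h_k(w))\nabla h_k(w)\Big),\qquad w\in K.$$
By (7), the $k$-th summand vanishes at every $w\in K$ with $\|w-v_k\|\ge\delta$. On the intersection of $K$ with any open ball of radius $\delta$, at most one summand is therefore not identically zero, and $F$ coincides there with some $2\gamma\nabla f_k$.

It follows that $F$ is locally Lipschitz. Also, for $u,v\in K$, the function
$$s\mapsto\langle F(v+s(u-v)),u-v\rangle-\gamma s\|u-v\|^2$$
is locally nondecreasing on $[0,1]$, and hence nondecreasing. Thus $F\in\mathcal M_\gamma(K)$. As $-F(v_k)=2\gamma\nu_k\in N_K(p_k)$, Lemma 2.1(c) and (7) give $r_F(v_k)\le\|z_k\|$.

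If $\|y_k\|\to\infty$, then $\|v_k\|\to\infty$. On a bounded subset of $K$ only finitely many summands are then nonzero, and each is Lipschitz continuous there. □

**Theorem 3.4**

a) *Let $F\in\mathcal M_\gamma(K)$ be bounded on bounded sets, and let $0<t<\rho(K)$. Then $S_t=\{u\in K:r_F(u)\le t\}$ is bounded, and there is $C>0$ such that*
$$\|u-u^*\|\le C\,r_F(u)^{1/2},\quad\forall u\in S_t.$$
*If $F$ is Lipschitz continuous on bounded sets, the exponent $1/2$ can be replaced by $1$.*

b) *If $\rho(K)<+\infty$, there is $F\in\mathcal M_\gamma(K)$, Lipschitz continuous on bounded sets, such that*
$$\liminf_{u\in K,\ \|u\|\to\infty}r_F(u)=\rho(K).$$

**Proof.** a) There is $M$ such that $K_z$ meets $MB$ for every $z\in(K-K)\cap tB$. For $u\in S_t$, apply (2) with $z=R_F(u)$ and $w\in K_z\cap MB$. This gives
$$\|u\|\le M+\frac1\gamma\Big(t+\sup_{w\in K\cap MB}\|F(w)\|\Big).$$
Both error bounds now follow from (3).

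b) Choose $z_k\in K-K$ with $\|z_k\|\le\rho(K)+1/k$ and $\operatorname{dist}(0,K_{z_k})\ge k$. Lemma 3.1 with $x=0$ provides a mapping for which the lower limit is at most $\rho(K)$. By a), it is at least $\rho(K)$. □

In infinite dimensions, a continuous mapping need not be bounded on bounded sets. For the whole class $\mathcal M_\gamma(K)$, boundedness of the chord positions has to be replaced by compactness. The sufficiency argument below follows Mosco's method for variational inequalities on varying sets [9].

**Theorem 3.5** *The following statements are equivalent.*

(i) *For every $F\in\mathcal M_\gamma(K)$ and every sequence $(u_k)\subset K$ with $r_F(u_k)\to0$, one has $u_k\to u^*$ in norm.*

(ii) *For every $x\in H$ and every sequence $(z_k)\subset K-K$ with $\|z_k\|\to0$, the sequence $P_{K_{z_k}}(x)$ has a norm convergent subsequence.*

**Proof.** If (ii) fails, Lemma 3.1 gives a mapping and a nonconvergent sequence whose residuals tend to zero. So (i) fails.

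Assume (ii), and let $z_k=R_F(u_k)\to0$. It suffices to show that every subsequence of $(u_k)$ has a further subsequence converging to $u^*$, so we pass to subsequences freely.

By (ii), we may assume that $w_k=P_{K_{z_k}}(0)$ converges. Then $F(w_k)$ converges, and (2) shows that $(u_k)$ is bounded. We may thus assume that $u_k\rightharpoonup\bar u\in K$ and, by (ii) again, that $y_k=P_{K_{z_k}}(\bar u)$ converges to some $y$.

Since $u_k\in K_{z_k}$, we have $\langle\bar u-y_k,u_k-y_k\rangle\le0$. In the limit this gives $y=\bar u$. By (2),
$$\gamma\|u_k-y_k\|^2\le\langle z_k-F(y_k),u_k-y_k\rangle.$$
The right-hand side tends to zero, because its first factor converges in norm and its second converges weakly to zero. Hence $u_k\to\bar u$. Continuity gives $r_F(\bar u)=0$, so $\bar u=u^*$. □

The conditions in the last two theorems can be checked for the usual constraint sets.

**Corollary 3.1**

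a) *If the linear span of $K-K$ is closed, then (i) holds and $\rho(K)>0$. This covers all finite-dimensional sets and all sets with interior points.*

b) *If $\dim K<\infty$, then $\rho(K)$ is at least the minimal width*
$$\omega(K)=\inf_{\nu\in V,\ \|\nu\|=1}\ \sup_{x,y\in K}\langle\nu,x-y\rangle.$$

c) *If $K$ is bounded, or is a polyhedron in $\mathbb R^n$, then $\rho(K)=+\infty$.*

d) *Let $K$ be a cone. If $K-K$ is closed, then (i) holds and $\rho(K)=+\infty$. If $K-K$ is not closed, there are $F\in\mathcal M_\gamma(K)$, Lipschitz continuous on bounded sets, and $u_k\in K$ such that*
$$r_F(u_k)\to0\qquad\text{and}\qquad\|u_k-u^*\|\to+\infty.$$

**Proof.** a) We use the classical category argument for generating cones; compare [1]. Assume $0\in K$. The set $D=(K\cap B)-(K\cap B)$ is convex, symmetric and weakly compact, and
$$\bigcup_{m\ge1}mD=\operatorname{span}(K-K)=V.$$
By Baire's theorem, $V\cap\delta B\subset D$ for some $\delta>0$.

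Let $z\in K-K$ with $s=\|z\|/\delta\in\,]0,1]$. Write $z/s=w-w'$ with $w,w'\in K\cap B$. For every $y\in K$ we have $(1-s)y+sw\in K_z$, so
$$\operatorname{dist}(y,K_z)\le(1+\|y\|)\|z\|/\delta.$$
In particular, $\rho(K)\ge\delta$. For $x\in H$ and $y=P_K(x)$, it also follows that
$$\|P_{K_z}(x)-y\|^2\le\operatorname{dist}(x,K_z)^2-\|x-y\|^2\to0\quad\text{as }z\to0.$$
Thus (ii) holds, and so does (i).

b) By separation, the closure of $K-K$ contains the open ball of $V$ with center $0$ and radius $\omega(K)$. Since $K-K$ is convex and finite-dimensional, it contains this ball too. The function $z\mapsto\operatorname{dist}(0,K_z)$ is convex and finite on the ball. It is therefore continuous there, and bounded on each smaller closed ball.

c) The bounded case is immediate. If $K=\{w:Mw\le b\}$, then
$$K_z=\{w:Mw\le b,\ Mw\le b+Mz\}.$$
Hoffman's theorem [5] bounds the distance to the solution set of a consistent linear system by the constraint violation, times a constant depending only on the matrix. Hence $\operatorname{dist}(y,K_z)\le C\|z\|$ for all $y\in K$ and $z\in K-K$.

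d) For a cone, $K-K$ is a linear subspace and $K_{\lambda z}=\lambda K_z$ for $\lambda>0$. Hence $\rho(K)\in\{0,+\infty\}$, and the first claim follows from a).

Suppose that $\rho(K)=+\infty$, and let $z_k\in K-K$ converge to $z$. There is a bounded sequence $w_k\in K_{z_k}$. Any weak cluster point $w$ satisfies $w\in K$ and $w-z\in K$, so $K-K$ is closed. Consequently, if $K-K$ is not closed, then $\rho(K)=0$ and Theorem 3.4(b) applies. □

**Remark 3.2**

a) *The threshold can be finite in the plane.* Let
$$K=\Big\{u\in\mathbb R^2:u_1\ge1,\ 0\le u_2\le1-\frac1{u_1}\Big\},\qquad F(u)=(u_1+3u_1^2u_2,\ u_2-u_1^3).$$
The symmetric part of the Jacobian is $\operatorname{diag}(1+6u_1u_2,1)$, so $F\in\mathcal M_1(K)$. The vector $-F(s,0)=s^3(-s^{-2},1)$ is normal to $K$ at $(s,1-1/s)$. By Lemma 2.1(c),
$$r_F(s,0)<1,\quad\forall s\ge1.$$
Thus the residual is bounded along a whole ray, whereas in the example of [7, Remark 3.1(d)] it still tends to infinity. Since $\omega(K)=1$, Theorem 3.4(a) and Corollary 3.1(b) give $\rho(K)=1$.

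b) *Degree three is the least possible in a).* In fact, if $K\subset\mathbb R^n$ and $F\in\mathcal M_\gamma(K)$ satisfies $\|F(u)\|\le C(1+\|u\|^2)$, then every sublevel set of $r_F$ is bounded.

Suppose instead that $\|u_k\|\to\infty$ and $z_k=R_F(u_k)\to z$. Put $\nu_k=z_k-F(u_k)$. For fixed $w\in K$, strong monotonicity gives
$$\langle\nu_k,w-u_k\rangle\ge(\gamma+o(1))\|u_k\|^2.$$
In particular $\nu_k\neq0$ for large $k$, and we may assume $\nu_k/\|\nu_k\|\to\nu$. For $w'\in K$, add the inequality $\langle\nu_k,u_k-z_k-w'\rangle\ge0$, divide by $\|\nu_k\|$, and pass to the limit. This yields
$$\langle\nu,w-w'-z\rangle\ge\gamma/C,\quad\forall w,w'\in K.$$
That is impossible, since $z$ lies in the closure of $K-K$.

c) *The threshold can be zero.* Let $K$ be the cone of nonincreasing sequences in $\ell^2$, and let $(e_k)$ be the standard basis. Then $e_k\in K-K$, but the first $k$ coordinates of any $w\in K_{e_k}$ are at least $1$. Hence $\operatorname{dist}(0,K_{e_k})\ge\sqrt k$, and $\rho(K)=0$ by homogeneity. On this cone the residual can tend to zero while the error tends to infinity.

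d) *The conditions in Theorems 3.4 and 3.5 differ.* Intersect the cone in c) with $B$. The resulting set $K$ is bounded, so $\rho(K)=+\infty$. However, for $z_k=e_k/\sqrt k$,
$$K_{z_k}=\{(e_1+\dots+e_k)/\sqrt k\}.$$
These points have norm one and converge weakly to zero, so (ii) fails.

e) *The domain of monotonicity matters.* If $F$ is strongly monotone on all of $H$ and bounded on bounded sets, the proof of (2) works for every $w\in K+z$. Taking $w=u^*+z$ shows that all sublevel sets of $r_F$ are bounded, in agreement with [14]. The mappings in Theorem 3.4(b) therefore have no extension of this kind. The examples in Theorems 3.1 and 3.3, on the other hand, are strongly monotone on all of $H$.

## 4 Conclusions

For continuous strongly monotone mappings on $K$, the geometry of $K$ determines what the natural residual can guarantee. A linear bound depending only on $K$ and $\gamma$ exists exactly for affine and one-dimensional sets. Some bound of this kind that vanishes with the residual exists exactly for sets that are uniformly convex in their closed affine hull. For individual mappings, the answer depends on where the chords of $K$ can be placed. Boundedness of these positions gives the exact threshold $\rho(K)$ for mappings bounded on bounded sets, and compactness characterizes convergence for all continuous strongly monotone mappings.

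## References

1. Andô, T.: On fundamental properties of a Banach space with a cone. Pacific J. Math. 12, 1163–1169 (1962)

2. Aussel, D., Dutta, J., Xu, A.C.: The dual gap function and error bounds for strongly monotone variational inequalities. J. Convex Anal. 25, 1121–1138 (2018)

3. Balashov, M.V., Repovš, D.: Uniform convexity and the splitting problem for selections. J. Math. Anal. Appl. 360, 307–316 (2009)

4. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

5. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263–265 (1952)

6. Kanzow, C., Fukushima, M.: Theoretical and numerical investigation of the D-gap function for box constrained variational inequalities. Math. Program. 83, 55–87 (1998)

7. Khanh, P.D., Minh, B.N.: Error bounds for strongly monotone and Lipschitz continuous variational inequalities. Optim. Lett., doi:10.1007/s11590-017-1185-y

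8. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)

9. Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. 3, 510–585 (1969)

10. Pang, J.-S.: A posteriori error bounds for the linearly-constrained variational inequality problem. Math. Oper. Res. 12, 474–484 (1987)

11. Peng, J.-M., Fukushima, M.: A hybrid Newton method for solving the variational inequality problem via the D-gap function. Math. Program. 86, 367–386 (1999)

12. Pham, T.-S., Nguyen, C.H.: Complementary problems with polynomial data. arXiv:1908.00332 (2019)

13. Polyak, B.T.: Existence theorems and convergence of minimizing sequences in extremum problems with restrictions. Soviet Math. Dokl. 7, 72–75 (1966)

14. Qu, B., Wang, C.Y., Zhang, J.Z.: Convergence and error bound of a method for solving variational inequality problems via the generalized D-gap function. J. Optim. Theory Appl. 119, 535–552 (2003)

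15. Taji, K., Fukushima, M., Ibaraki, T.: A globally convergent Newton method for solving strongly monotone variational inequalities. Math. Program. 58, 369–383 (1993)
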